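# The Symmetric Perceptron: a Provably Hard Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the teacher-student symmetric Perceptron, mean-field theory predicts a range of sample densities in which the data determine the teacher while the uninformed state remains stable. We ask whether this range is hard for every efficient algorithm. We treat Gaussian patterns and a thin margin $\kappa=N^{-c}$, assuming only the standard hardness of Learning With Errors. For integer weights of size $N^b$, with $b>1/2$ and $c>2b+1$, the second-order line $\alpha_c^{(2)}$ is exactly the computational threshold. The data determine the teacher above $(b/c)\,\alpha_c^{(2)}$, no polynomial-time student reaches a nonzero overlap below $\alpha_c^{(2)}$, and a spectral method recovers the teacher above it. For binary weights and $c>1/2$, the teacher is determined above $\alpha_c^{(2)}/(c\log_2N)$, yet the labels look random to every efficient test below $2\alpha_c^{(2)}/\log_2N$.

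## I. Introduction

A Perceptron with discrete weights is the classic learning problem in which the data can fix the answer before any known algorithm finds it [1]. Catania, Decelle and Korpe [2] recently mapped the phase diagram of a symmetric teacher-student (TS) version, where the label says whether a pattern lies inside or outside a slab of half-width $\kappa$. The uninformed state loses stability on a second-order line $\alpha_c^{(2)}(\kappa)$. At small $\kappa$ a first-order transition to the teacher occurs earlier, leaving a window where the teacher dominates but seems out of reach. For Gaussian patterns at zero temperature the underlying replica formula is a theorem [3], and $\alpha_c^{(2)}$ is the threshold of spectral methods [4]. Evidence that such windows are hard comes from restricted classes of algorithms: message passing [3], statistical queries and low-degree polynomials [5,6].

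In this work we ask whether the window is hard for *all* efficient algorithms, and whether the hardness ends exactly on the second-order line. We answer for thin slabs under the Learning With Errors (LWE) assumption, which follows from the worst-case quantum hardness of lattice problems [7]. For weights with $O(\log N)$ bits, both answers are yes. For binary weights we prove that a hard phase exists and locate its end within a factor $O(\log N)$.

The closest result is due to Vafa and Vaikuntanathan [8], who derive hardness of the symmetric Perceptron *storage* problem from lattice problems. There solutions are abundant, and the number of constraints is polynomially smaller than $N$. The known lattice hardness of sparse regression with isotropic Gaussian design also concerns a regime with many solutions [9]. Hardness for identifiable teachers is known for periodic rules [10,11], where no polynomial number of examples suffices. In the other direction, lattice reduction solves related problems at exponentially small noise [12]. We know of no earlier worst-case reduction that fixes the sample threshold of a TS problem together with its constant.

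Our proofs use three existing ideas. The first is lifting LWE samples to Gaussians, which hides an integer vector in a random-looking subspace [10,13]. The second is the lossy-mode argument, which replaces an instance by an indistinguishable one that forgets part of the secret [14,15]. The third is the second moment method for the symmetric Perceptron [16]. The new difficulty is that the model has labels in both regions. A reduction that does not know the teacher must still produce many patterns that all avoid its slab. We resolve this by hiding a whole lattice of competing teachers.

Section II defines the model and the assumption. Section III locates the information-theoretic threshold by an annealed computation, and Section IV presents the hardness results. Section V discusses what remains open. Appendices A and B contain the proofs.

## II. Definition of the model

We draw $M=\alpha N$ independent patterns $\xi^\mu\sim\mathcal N(0,I_N)$. A teacher $w_0$ assigns the labels

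$$
\sigma^\mu=+1\ \text{ if }\ |\xi^\mu\cdot w_0|\le\kappa\|w_0\|,\qquad \sigma^\mu=-1\ \text{ otherwise.}\tag{1}
$$

A pattern is positive with probability $p=\operatorname{erf}(\kappa/\sqrt2)$. The Bayes-optimal second-order line of [2] is

$$
\alpha_c^{(2)}=\frac{\pi}{2\kappa^2}\,e^{\kappa^2}\,p(1-p).\tag{2}
$$

We depart from [2] in using Gaussian patterns and a margin $\kappa=N^{-c}$. Then $p\,\alpha_c^{(2)}\to1$, so the line (2) corresponds to $N$ positive examples. We consider two teachers.

* **Quantized teacher.** The vector $w_0\in\mathbb Z^N$ has probability proportional to $e^{-\|w_0\|^2/2K^2}$, with $K=N^b$. Students range over the nonzero integer vectors of norm at most $2K\sqrt N$. We take $\alpha/\alpha_c^{(2)}\to a>0$.
* **Binary teacher.** The vector $w_0$ is uniform in $\{\pm1\}^N$, and students are binary. Unless stated otherwise, we take $(\alpha/\alpha_c^{(2)})\log_2N\to\lambda>0$.

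*Recovery* means finding a student parallel to $w_0$. We write $\mathbb P$ for the law of the data. We write $\mathbb Q$ for the law with the same patterns and independent labels, each positive with probability $p$. The abbreviation w.h.p. means with probability tending to one.

An algorithm is *efficient* if it is a randomized circuit of polynomial size, reading real inputs to polynomially many digits. Let $\chi$ be the law of $\mathcal N(0,n)$ rounded to the nearest integer.

**Assumption (LWE).** Let $q$ be prime with $n^2\le q\le n^{O(1)}$, and let $N'\le n^{O(1)}$. Draw $B\in\mathbb Z_q^{N'\times n}$ and $s\in\mathbb Z_q^n$ uniformly, and $e\sim\chi^{N'}$. Every efficient algorithm has advantage $n^{-\omega(1)}$ in distinguishing $(B,Bs+e)$ from uniform.

A violation would give polynomial-size quantum circuits for the worst-case problems GapSVP and SIVP with polynomial approximation factors [7]. The assumption implies the same statement with $s\sim\chi^n$ [17]. By a hybrid argument, it also holds for polynomially many independent secrets sharing one matrix $B$.

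## III. Annealed computation of the recovery threshold

A student far from the teacher accepts a positive example with probability of order $\kappa$. Each positive example therefore removes about $c\log N$ of entropy. Comparing this with the entropy of the weights gives the following thresholds, which need no assumption.

**Proposition 1.** *Consider the quantized teacher with $c>2b+1$, or the binary teacher with $c>1/2$.*

1. *If $a>b/c$ (respectively $\lambda>1/c$), then w.h.p. every student with zero training error is parallel to $w_0$.*
2. *If $a<b/c$ (respectively $\lambda<1/c$), then every estimator recovers the teacher with probability $o(1)$.*
3. *For either teacher, if $\alpha/\alpha_c^{(2)}\to a>1$, an efficient algorithm recovers the teacher w.h.p.*

The algorithm rounds the least singular vector of the matrix of positive patterns. The proof is in Appendix A.

## IV. The hard phase

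### A. The quantized teacher

Our main result is that an efficient student cannot exploit the discreteness of the weights anywhere below the second-order line.

**Theorem 2.** *Assume LWE. Consider the quantized teacher with $b>1/2$, $c>1$ and $a<1$. Every efficient test $\mathcal T$ satisfies*

$$
\mathbb P(\mathcal T=1)\le(1-a)^{-1/4}\,\mathbb Q(\mathcal T=1)^{1/2}+o(1).\tag{3}
$$

Thus an efficiently checkable event that is rare for random labels is also rare for the teacher's labels. Full indistinguishability is false here, because the total squared norm of the positive patterns already gives a test with constant advantage.

The proof uses the kernel of the matrix of positive patterns, which has dimension about $(1-a)N$. Under LWE, we can place a lattice of rank $N/\sqrt{\log N}$ in this kernel without being noticed. Shifting $w_0$ by lattice vectors then produces superexponentially many teachers that fit the positive examples equally well. The negative examples cannot choose among them, so they can be replaced by plain Gaussian vectors. A second use of LWE makes the teacher continuous, and a continuous teacher obeys (3) for all tests. Details are in Appendix B2.

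### B. The binary teacher

**Theorem 3.** *Assume LWE. Consider the binary teacher with $c>1/2$ and $\lambda<2$. Every efficient test satisfies*

$$
\mathbb P(\mathcal T=1)-\mathbb Q(\mathcal T=1)\to0.
$$

Here we put the hidden structure in the patterns. The fine position of each field $\xi^\mu\cdot w_0$ then depends only on a short hash of the teacher. Given the hash, a positive label reveals about $\frac12\log_2N$ bits, whatever the value of $c$. Fewer than $2N/\log_2N$ such labels do not exhaust the $N$ bits of the teacher. The scale $N/\log N$ arises for the same reason in Micciancio and Peikert's theorem on LWE with binary errors [15]. Details are in Appendix B3.

### C. Consequences for learning

**Corollary 4.** *Under the hypotheses of Theorem 2 or Theorem 3, let $v$ be a unit vector computed efficiently from the data. Then its overlap $R=v\cdot w_0/\|w_0\|$ tends to zero in probability.*

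*Proof.* Fix $r>0$ and add $\lceil\sqrt N/p\rceil$ examples, which changes neither $a$ nor $\lambda$. Compute $v$ from the original data. Let $\mathcal T=1$ if the average of $(\xi\cdot v)^2$ over the added positive examples is below $1-r^2/2$.

There are about $\sqrt N$ such examples, so by Chebyshev's inequality the average is within $o(1)$ of its conditional mean w.h.p. This mean is $1$ under $\mathbb Q$ and at most $1-R^2+\kappa^2$ under $\mathbb P$. Hence $\mathbb Q(\mathcal T=1)\to0$, and either theorem gives $\mathbb P(\mathcal T=1)\to0$. Since $\mathbb P(|R|\ge r)\le\mathbb P(\mathcal T=1)+o(1)$, the claim follows. ∎

The corollary covers polynomial-time Monte Carlo with either potential of [2], at any temperature and with any number of coupled copies. The resulting phase diagram is as follows.

| Teacher | Recovery impossible | Determined but hard | Efficient recovery |
|---|---|---|---|
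| Quantized, $b>\frac12$, $c>2b+1$ | $a<b/c$ | $b/c<a<1$ | $a>1$ |
| Binary, $c>\frac12$ | $\lambda<1/c$ | $1/c<\lambda<2$ | $\alpha/\alpha_c^{(2)}\to a>1$ |

## V. Conclusions

For thin slabs, the metastable window of the symmetric Perceptron contains a phase that no efficient algorithm can cross unless LWE fails. With quantized weights this phase fills the whole window. On the second-order line, the best efficient student passes from zero overlap to exact recovery. Discreteness lowers the number of examples needed in principle by the arbitrarily large factor $c/b$, but leaves the number needed in polynomial time unchanged.

Two cases remain open. For binary weights we have not closed the gap between $2\alpha_c^{(2)}/\log_2N$ and $\alpha_c^{(2)}$. Our results also do not cover a fixed margin or binary patterns, the setting of [2]. Both of our constructions need a slab thinner than the change in the field caused by altering one weight, so that setting appears to need a different idea.

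## References

[1] G. Györgyi, Phys. Rev. A **41**, 7097 (1990).

[2] G. Catania, A. Decelle, S. Korpe, *The Symmetric Perceptron: a Teacher-Student Scenario*, arXiv:2603.25440.

[3] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, PNAS **116**, 5451 (2019).

[4] M. Mondelli, A. Montanari, Found. Comput. Math. **19**, 703 (2019).

[5] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna, *Computational-statistical gaps in Gaussian single-index models*, arXiv:2403.05529.

[6] A. S. Bandeira, D. Kunisky, A. S. Wein, *Computational hardness of certifying bounds on constrained PCA problems*, ITCS 2020.

[7] O. Regev, J. ACM **56**, 34 (2009).

[8] N. Vafa, V. Vaikuntanathan, *Symmetric perceptrons, number partitioning and lattices*, arXiv:2501.16517.

[9] A. Gupte, N. Vafa, V. Vaikuntanathan, *Sparse linear regression and lattice problems*, arXiv:2402.14645.

[10] J. Bruna, O. Regev, M. J. Song, Y. Tang, *Continuous LWE*, STOC 2021.

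[11] M. J. Song, I. Zadik, J. Bruna, *On the cryptographic hardness of learning single periodic neurons*, arXiv:2106.10744.

[12] D. Gamarnik, I. Zadik, *High dimensional linear regression using lattice basis reduction*, NeurIPS 2018.

[13] A. Gupte, N. Vafa, V. Vaikuntanathan, *Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures*, FOCS 2022.

[14] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan, *Robustness of the learning with errors assumption*, ICS 2010.

[15] D. Micciancio, C. Peikert, *Hardness of SIS and LWE with small parameters*, CRYPTO 2013.

[16] B. Aubin, W. Perkins, L. Zdeborová, J. Phys. A **52**, 294003 (2019).

[17] B. Applebaum, D. Cash, C. Peikert, A. Sahai, *Fast cryptographic primitives and circular-secure encryption based on hard learning problems*, CRYPTO 2009.

[18] K. R. Davidson, S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (2001).

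[19] D. Micciancio, O. Regev, SIAM J. Comput. **37**, 267 (2007).

## Appendix A: Recovery thresholds

Throughout, $C$ denotes a constant that may change from line to line, $\hat w=w/\|w\|$, and $m$ is the number of positive examples. W.h.p. $m=(1+o(1))Mp$, and the quantized teacher has $\|w_0\|=(1+o(1))K\sqrt N$.

We use the following bound [18]. For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

Let $p_2$ be the probability that a pattern lies in two slabs whose normals make an angle $\theta$. Bounding the conditional and the joint density of the two fields by their maxima gives

$$
p_2\le p\min\Big(1,\frac{\kappa}{\sin\theta}\Big),\qquad p_2\le\frac{p^2e^{\kappa^2}}{\sin\theta}.\tag{A1}
$$

**Part 1.** Given $w_0$ and the labels, a student at angle $\theta$ accepts all positive examples with probability at most $(\kappa/\sin\theta)^m$.

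For the quantized teacher, keep at most $N$ positive examples, so that $m=(\min(a,1)+o(1))N$. For $s\ge1/K$, the students with $\sin\theta\le s$ are covered by polynomially many balls of radius $3sK\sqrt N$. By a volume bound, there are at most $(CsK)^N$ of them. Each dyadic range $s/2<\sin\theta\le s$ therefore contributes an expected number of solutions at most

$$
(CsK)^N(2\kappa/s)^m\le C^NK^N\kappa^m=N^{(b-c\min(a,1)+o(1))N}.
$$

The exponent is negative, and there are $O(\log N)$ ranges. At most $C^N$ students have $\sin\theta\le1/K$. If such a student is not parallel to $w_0$, the Gram determinant of the pair is a positive integer, so $\sin\theta\ge1/(4K^2N)$. These students contribute at most $C^N(4K^2N\kappa)^m$, which vanishes because $c>2b+1$.

For the binary teacher, every student other than $\pm w_0$ has $\sin\theta\ge N^{-1/2}$. Let $H$ be the binary entropy. Students within Hamming distance $\delta N$ of $\pm w_0$ contribute at most $2^{(H(\delta)-(c-1/2)\lambda+o(1))N}$, which vanishes for small $\delta$. The others contribute at most $2^N(C\kappa)^m=2^{(1-c\lambda+o(1))N}$.

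**Part 2.** W.h.p. the label vector lies in a fixed set of size $N^{(c+o(1))Mp}$. Given the patterns and its coins, an estimator has at most this many outputs on that set. Each direction has prior mass $2^{1-N}$ for the binary teacher. For the quantized teacher, restricted to $0<\|w_0\|\le2K\sqrt N$, the mass is at most $N^{O(1)}K^{-N}$. A union bound over the outputs gives the claim.

**Part 3.** The matrix of positive patterns has the form

$$
A=A'+u\,\hat w_0^{\mathsf T}.\tag{A2}
$$

Here the rows of $A'$ are standard Gaussian on the hyperplane orthogonal to $w_0$. The entries of $u$ are independent standard Gaussians conditioned on $[-\kappa,\kappa]$.

Let $v$ be a unit vector minimizing $\|Av\|$. Then $\|Av\|\le\|u\|$, so $\|A'v\|\le2\kappa\sqrt m$. For $a>1$, the least singular value of $A'$ on the hyperplane is at least $\sqrt N/C$ w.h.p. Hence $\|v-\hat w_0\|\le C\kappa$, up to sign.

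For the binary teacher, the signs of $v$ give $\pm w_0$. For the quantized teacher, let $v_i$ be an entry of largest modulus. Round $jv/v_i$ for each integer $1\le j\le2K\sqrt N$. When $j=|w_{0,i}|$, the error in each coordinate is at most $C\kappa\|w_0\|=o(1)$, so the list contains $\pm w_0$. Output any student in the list with zero training error, and apply Part 1. ∎

## Appendix B: Reductions from LWE

### B1. Lattice matrices that look Gaussian

**Smoothing the test.** Put $\zeta=1/(MN)$. Adding independent $\mathcal N(0,\zeta^2)$ noise to all pattern entries changes $\mathbb P$ and $\mathbb Q$ by $o(1)$ in total variation (TV). Indeed, the law of the patterns changes by $O(\zeta^2\sqrt{MN})$, and some pattern crosses the boundary of the slab with probability $O(M\zeta)$. We may therefore assume that every test begins by adding this noise.

Write $\simeq$ for two laws that every such efficient test accepts with probabilities differing by $o(1)$. This holds if their TV distance vanishes. It also holds if they can be coupled so that w.h.p. the labels agree and the patterns are within $\zeta/N$ in Frobenius norm. In particular, carrying out the constructions below with finite precision has no effect.

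**Discrete Gaussians.** The following facts are standard [19]. Let $\phi_\gamma$ be the density of $\mathcal N(0,\gamma^2)$, and let $\varepsilon$ denote any quantity that is uniformly $N^{-\omega(1)}$. Poisson summation gives

$$
\sum_{x\in\mathbb Z+t}\phi_\gamma(x)=1+\varepsilon\qquad(t\in\mathbb R,\ \gamma\ge\tfrac12\log N).\tag{B1}
$$

The discrete Gaussian with width $\gamma$ and center $t$ on a coset of $\mathbb Z^k$ has weights proportional to $e^{-\|x-t\|^2/2\gamma^2}$. For $\gamma\ge\log N$ and polynomial $k$, Eq. (B1) has two consequences.

* **Shifts.** Two such laws on the same coset, with centers $t$ and $t'$, have Hellinger affinity $e^{-\|t-t'\|^2/8\gamma^2}(1+\varepsilon)$. Their TV distance is thus at most $\|t-t'\|/\gamma+\varepsilon$.
* **Sums.** For center zero, a signed sum of $j$ distinct coordinates has point masses $(1+\varepsilon)\phi_{\gamma\sqrt j}(x)$ on its coset. This follows by induction. The product $\phi_{\gamma\sqrt j}(x)\phi_\gamma(y-x)$ equals $\phi_{\gamma\sqrt{j+1}}(y)$ times a Gaussian density in $x$ of variance at least $\gamma^2/2$, and (B1) applies to the sum over $x$.

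The *lift* of $r\in\mathbb Z_q$ is a centered discrete Gaussian on $\mathbb Z+r/q$. Let $n=N^{\Theta(1)}$, and let $B$ be uniform with $n$ columns. Let $S$ have independent columns, either all uniform or all drawn from $\chi^n$. All dimensions are polynomial in $N$.

Let $\mathcal Y$ be the entrywise lift of $(B,BS)$, with a prescribed width between $\log N$ and $N^{O(1)}$ in each column. Let $\mathcal Y_G$ have independent centered Gaussian entries with the same widths.

**Lemma 5.** *Assume LWE and fix $D$. If $q$ is a prime larger than a sufficiently high power of $N$, and still polynomial in $N$, there are matrices $\mathcal Y'$ and $\mathcal Y_G'$ with two properties. They lie w.h.p. within $N^{-D}$ of $\mathcal Y$ and $\mathcal Y_G$ respectively, and no efficient algorithm distinguishes them with advantage bounded away from zero.*

*Proof.* Let $\mathcal Y'$ lift $(B,BS+E)$, where $E$ has independent entries from $\chi$. Let $\mathcal Y'_G$ lift a uniform matrix. They are indistinguishable by LWE.

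Given $B,S,E$, the matrices $\mathcal Y'$ and $\mathcal Y+(0,E/q)$ are discrete Gaussians on the same coset, with centers $\|E\|_F/q$ apart. The shift bound gives the first coupling. An entry of $\mathcal Y_G'$ has masses $(1+\varepsilon)\phi_\gamma(x)/q$ on $\mathbb Z/q$. This law is within $O(1/q)$ in TV of a Gaussian rounded to that grid, which gives the second coupling. ∎

Singular values are efficiently computable and 1-Lipschitz. Hence bounds on them that hold w.h.p. for a block of $\mathcal Y_G$ also hold for that block of $\mathcal Y$, up to $o(1)$.

Call an efficient randomized map from matrices to data sets *stable* if there are a constant $C$ and an efficiently checkable condition on its input and coins such that:

1. w.h.p. the condition holds at every matrix within $N^{-C}$ of $\mathcal Y_G$;
2. where it holds, moving the input by $\eta\le N^{-C}$ preserves the labels and moves the patterns by at most $N^C\eta$.

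The condition then holds w.h.p. at $\mathcal Y_G'$, and therefore at $\mathcal Y'$. Taking $D$ large in Lemma 5, we obtain

$$
\mathsf F(\mathcal Y)\simeq\mathsf F(\mathcal Y_G)\qquad\text{for each stable map }\mathsf F.\tag{B2}
$$

We use finitely many maps and fix one $q$ large enough for all of them.

### B2. The quantized teacher: proof of Theorem 2

The labels have the same law under $\mathbb P$ and $\mathbb Q$, and are independent of $w_0$. By Jensen's inequality, it suffices to prove (3) conditionally on any sequence of label vectors with $m/N\to a$. The data then consist of a positive and a negative matrix. Write $\mathsf Z(w)$ for $M-m$ Gaussian rows conditioned to avoid the slab of $w$, and $G$ for $M-m$ unconditioned rows.

**The hidden lattice.** Set

$$
\delta=\tfrac14\min(b-\tfrac12,\,c-1,\,1),\quad n=\lceil N^\delta\rceil,\quad L=\lceil N/\sqrt{\log N}\rceil,\quad \tau=KN^{-\delta}.
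$$

Take $B\in\mathbb Z_q^{N\times n}$ and secrets $s_0,\dots,s_L\sim\chi^n$. Lift $B$ to $X$ and $Bs_l$ to $Y_l$ for $1\le l\le L$, with width $\log N$. Lift $Bs_0$ to $y$ with width $K$. Put $Y=(X,Y_1,\dots,Y_L)$, and let $(Y_G,y_G)$ be the Gaussian counterpart of $(Y,y)$.

Since $X\equiv B/q$ modulo 1, the vectors $U_l=Y_l-Xs_l$ are integer vectors in the column span of $Y$. Likewise $y\in\mathbb Z^N+f$, where $f=Xs_0$.

By Lemma 5, w.h.p. the singular values of $Y$ lie within a factor 3 of $\sqrt N\log N$. Also $\|s_l\|\le2n$ for all $l$ w.h.p. Hence w.h.p. the matrix $U=(U_1,\dots,U_L)$ has rank $L$, and

$$
\max_l\|U_l\|\le N^{1/2+2\delta}\le\tau,\qquad \|f\|\le N^{1/2+2\delta}\le KN^{-2\delta}.\tag{B3}
$$

**A sampler for the positive patterns.** Given $Y$ and $w$, let $V$ be the column span of $Y$. Let $w^\perp$ be the component of $w$ orthogonal to $V$, and let $\Pi$ project onto $(V+\mathbb Rw)^\perp$. Draw standard Gaussian matrices $G_1$ and $G_2$ of sizes $m\times(N-1)$ and $m\times N$. Draw $u$ uniformly in $[-\kappa,\kappa]^m$. Define

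$$
\mathsf A(Y,w)=W^{1/2}O+\frac{\|w\|}{\|w^\perp\|^2}\,u\,(w^\perp)^{\mathsf T},\tag{B4}
$$

where $W=G_1G_1^{\mathsf T}$ and $O=(G_2\Pi G_2^{\mathsf T})^{-1/2}G_2\Pi$. The rows of $O$ form a uniform orthonormal frame in the range of $\Pi$. **The sampler depends on $w$ only through $w^\perp$ and $\|w\|$.**

It is stable, whether $w$ is a teacher drawn internally or the last column of the input. Use the condition that the singular values of $(Y,w)$ lie in $[1,NK]$, those of $G_2\Pi$ are at least 1, and $\|G_1\|,\|G_2\|\le N$. For Gaussian input this holds w.h.p. with room to spare, since $n+L=o(N)$ and $a<1$. Under the condition, every inverse and inverse square root needed to evaluate (B4) acts on a spectrum in $[1,N^{O(1)}]$. The Lipschitz constant is therefore polynomial.

We now prove the chain

$$
\begin{aligned}
\mathbb P&\simeq(\mathsf A(Y_G,w_0),\mathsf Z(w_0))\simeq(\mathsf A(Y,w_0),\mathsf Z(w_0))\simeq(\mathsf A(Y,w_0),G)\\
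&\simeq(\mathsf A(Y,y),G)\simeq(\mathsf A(Y_G,y_G),G),
\end{aligned}\tag{B5}
$$

where $w_0$ is independent of $(B,S,Y)$. The second and fifth relations are instances of (B2). The other three hold in TV.

**First relation.** Fix any $w\ne0$. We show that $\mathsf A(Y_G,w)$ is within $o(1)$ in TV of the law (A2) for the teacher $w$. Making $u$ uniform in (A2) costs $O(m\kappa^2)=o(1)$.

Write $\|w\|w^\perp/\|w^\perp\|^2=\hat w+\omega$. Then $\omega\perp w$ and $O\omega=0$. Moreover $\|\omega\|^2=\|w\|^2/\|w^\perp\|^2-1\le1$ w.h.p., because $V$ is a uniform subspace of dimension $o(N)$. Thus

$$
\mathsf A(Y_G,w)=A''+u\hat w^{\mathsf T},\qquad A''=W^{1/2}O+u\omega^{\mathsf T}.
$$

Given $u$, the law of $A''$ is invariant under orthogonal maps fixing $w$. It is therefore determined by the law of its Gram matrix $W+tt^{\mathsf T}$, where $t=\|\omega\|u$ is independent of $W$. The matrix $A'$ in (A2) has the same invariance, and its Gram matrix is distributed as $W$.

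The density of $W$ is proportional to $(\det W)^{(N-m-2)/2}e^{-\operatorname{tr}W/2}$. For fixed $t$, the density of $W+tt^{\mathsf T}$ is at most $e^{\|t\|^2/2}$ times this density. Their TV distance is at most $\|t\|^2/2$, which is at most $m\kappa^2/2$ w.h.p.

**Third relation.** Fix $B,S,Y$ such that $U$ has rank $L$ and (B3) holds. Let $\nu$ be the law of $w_0$ given its coset $w_0+U\mathbb Z^L$. We first show that, for every $x\in\mathbb R^N$,

$$
\nu\big(\|w-x\|\le3\tau\sqrt N\big)\le e^{9N/2}(3N^{-\delta})^L.\tag{B6}
$$

Let $F$ be the span of $U$, and let $\ell_1,\dots,\ell_L\le\tau$ be the Gram-Schmidt lengths of its columns. For $z\in F$ and $t\ge\tau$,

$$
\Big(\frac12\Big)^L\le\Big(\prod_l\frac{\ell_l}{\sqrt{2\pi}\,t}\Big)\sum_{k\in\mathbb Z^L}e^{-\|Uk-z\|^2/2t^2}\le\Big(\frac32\Big)^L.\tag{B7}
$$

To see this, use Gram-Schmidt coordinates and sum over $k_1,k_2,\dots$ in turn. Each summand is unimodal with maximum at most 1. Each sum thus differs by at most 1 from the integral $\sqrt{2\pi}\,t/\ell_l>2$.

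Under $\nu$, only the component $w_F$ of $w$ in $F$ varies, with weights $e^{-\|w_F\|^2/2K^2}\le1$. The left side of (B6) is therefore at most

$$
e^{9N/2}\,\frac{\sum_{w}e^{-\|w_F-x_F\|^2/2\tau^2}}{\sum_{w}e^{-\|w_F\|^2/2K^2}},
$$

where both sums run over the coset. Applying (B7) with $t=\tau$ and $t=K$ gives (B6).

Now condition also on the integer $\|w_0\|^2$, and call the resulting law $\nu'$. W.h.p. this integer is at most $4K^2N$ and has $\nu$-probability at least $1/(4K^2N^2)$. In that case $\nu'\le4K^2N^2\nu$.

Given the coset and the norm, $\mathsf A(Y,w_0)$ is independent of $w_0$, because $U\mathbb Z^L\subset V$. It remains to compare $G$ with the mixture of the laws $\mathsf Z(w)$ over $w\sim\nu'$. Let $\theta$ be the angle between independent $w,w'\sim\nu'$. By (A1) and $Mp\le N$, the second moment of the likelihood ratio is

$$
\mathbb E\Big(\frac{1-2p+p_2}{(1-p)^2}\Big)^{M-m}\le\mathbb E\,e^{2Mp_2}\le e^{2N^{1+\delta}\kappa}+e^{2N}\Pr(\sin\theta\le N^{-\delta}).
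$$

The first term tends to 1, since $c>1+\delta$. The vectors $w$ and $w'$ have the same norm, at most $2K\sqrt N$. So $\sin\theta\le N^{-\delta}$ places $w'$ within $3\tau\sqrt N$ of $w$ or $-w$. By (B6), the second term is at most

$$
\exp\big(-\delta N\sqrt{\log N}+O(N)\big).
$$

The second moment tends to 1, so the TV distance vanishes.

**Fourth relation.** Given $B,S,Y$, both $y$ and $w_0+f$ are discrete Gaussians of width $K$ on $\mathbb Z^N+f$, with centers $0$ and $f$. By (B3) and the shift bound, we may replace $y$ by $w_0+f$.

Since $f\in V$, the vectors $w_0+f$ and $w_0$ have the same component orthogonal to $V$. The two samplers thus differ only by a rescaling of $u$. As $\mathbb E(w_0\cdot f)^2\le CK^2\|f\|^2$, Eq. (B3) gives, w.h.p.,

$$
\frac{\|w_0+f\|^2}{\|w_0\|^2}-1=\frac{2w_0\cdot f+\|f\|^2}{\|w_0\|^2}=o(1/N).
$$

Rescaling $m\le N$ uniform variables by $1+o(1/N)$ changes their joint law by $o(1)$ in TV.

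**Conclusion.** Apply the argument for the first relation with $w=y_G$. The last law in (B5) is close in TV to one with Gaussian negative rows and with positive rows given by a teacher uniform on the sphere.

The overlap $R$ of two such teachers has density proportional to $(1-R^2)^{(N-3)/2}$. By (A1), the likelihood ratio of this law with respect to $\mathbb Q$ has second moment

$$
\mathbb E\Big(\frac{p_2}{p^2}\Big)^m\le e^{m\kappa^2}\,\frac{\int_{-1}^1(1-R^2)^{(N-m-3)/2}\,dR}{\int_{-1}^1(1-R^2)^{(N-3)/2}\,dR}\longrightarrow(1-a)^{-1/2}.
$$

The Cauchy-Schwarz inequality and (B5) give (3). ∎

### B3. The binary teacher: proof of Theorem 3

Set

$$
n=\lceil\sqrt N\rceil,\quad\Delta=1/\log N,\quad h=\kappa\sqrt N,\quad\rho=p\Delta/h.
$$

For large $N$ we have $h<\Delta/2$ and $\Delta/(2\sqrt N)\le\rho\le\Delta/\sqrt N$. Take $q$ large enough that also $qh\ge\kappa^{-2}$.

Draw $B\in\mathbb Z_q^{N\times n}$ and $s_1,\dots,s_M\in\mathbb Z_q^n$ uniformly. Let $\xi^\mu$ be $\Delta$ times the lift of $Bs_\mu$ with width $\log N$. We define two laws with these patterns, each carrying an auxiliary vector $z\in\mathbb Z_q^n$.

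* Under $\mathbb P_1$, a uniform binary teacher $w$ assigns the labels. We set $z=B^{\mathsf T}x$, where $x=(\mathbf 1-w)/2\in\{0,1\}^N$.
* Under $\mathbb Q_1$, the vector $z$ is uniform and independent of $B$ and the patterns. Label $\mu$ is positive with probability $\rho I_\mu$, independently over $\mu$, where

$$
I_\mu=\mathbb 1\big\{\xi^\mu\cdot\mathbf 1-2\Delta\,(z\cdot s_\mu)/q\in[-h,h]+2\Delta\mathbb Z\big\}.
$$

**Computational steps.** Labelling by a teacher is a stable map, with the condition that no $|\xi^\mu\cdot w|$ lies within $\zeta$ of $h$. Hence $\mathbb P\simeq\mathbb P_1$.

For $\mathbb Q_1$, append $z^{\mathsf T}$ to $B$ as an extra row, and let $t_\mu$ be the lift of $z\cdot s_\mu$. We can compute $I_\mu$ with $t_\mu$ in place of $(z\cdot s_\mu)/q$. The resulting map is stable, with the analogous condition at the endpoints of the intervals. For Gaussian input, $t_\mu$ is independent of the patterns and, by (B1), uniform modulo 1 up to $\varepsilon$. Each label is then positive with probability $\rho h/\Delta+\varepsilon=p+\varepsilon$, conditionally on the patterns. Hence $\mathbb Q_1\simeq\mathbb Q$.

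It remains to show that $\mathbb P_1$ and $\mathbb Q_1$ are close in TV. We do so jointly with $B$, $z$ and the secrets.

**One example.** Fix $B$ and $z$ with $B^{\mathsf T}\mathbf 1\ne2z$. Call $w$ *compatible* if $B^{\mathsf T}x=z$, and let $J$ indicate that a pattern $\xi$ lies in its slab. For compatible $w$,

$$
\xi\cdot w=\xi\cdot\mathbf 1-2\xi\cdot x\in\xi\cdot\mathbf 1-2\Delta(z\cdot s)/q+2\Delta\mathbb Z.
$$

So $I=1$ exactly when $\xi\cdot w\in[-h,h]+2\Delta\mathbb Z$, and in particular $J\le I$.

Since $B^{\mathsf T}w\ne0$, the residue of $\xi\cdot w$ modulo $\Delta$ is a function of $s$ that is uniform on a grid of $q$ points. It lies in $[-h,h]$ with probability $(2h/\Delta)(1+O(\kappa^2))$. Given $s$, the field has point masses $(1+\varepsilon)\Delta\phi_{\sqrt N}$ on its coset. By (B1), alternate points of that coset carry mass $\frac12+\varepsilon$. Therefore

$$
\mathbb EJ=p(1+O(\kappa^2)),\qquad\rho\,\mathbb EI=p(1+O(\kappa^2)).\tag{B8}
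$$

Let $w'$ be another compatible vector, with indicator $J'$, at Hamming distance $1\le k\le N-1$ from $w$. Put $R=1-2k/N$ and $g=(1-R^2)^{-1/2}\le\sqrt N$.

The two fields are congruent modulo $2\Delta$, so $JJ'=1$ forces them to be equal. Given $s$, this fixes the values of two independent sums, over the $k$ coordinates where $w,w'$ differ and the $N-k$ where they agree. The estimate for sums in Appendix B1 gives

$$
\mathbb EJJ'\le\frac{2h}{\Delta}\,\frac{\Delta^2}{2\pi\sqrt{k(N-k)}}\,(1+O(\kappa^2))=p\rho g\,(1+O(\kappa^2)).\tag{B9}
$$

Let $\Lambda(w)$ be the likelihood ratio of one label under the teacher $w$, relative to $\mathbb Q_1$. Split $\mathbb E_{\mathbb Q_1}\Lambda(w)\Lambda(w')$ into the contributions of a positive and a negative label:

$$
\psi_+=\frac{\mathbb EJJ'}{\rho},\qquad\psi_-=1+\frac{\rho\,\mathbb EI-\mathbb EJ-\mathbb EJ'+\mathbb EJJ'}{1-\rho}.
$$

Using (B8), (B9), $g-1\le gR^2$ and $\rho g\le\Delta$, we obtain

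$$
\frac{\psi_+}{g}+\psi_-\le1+\frac{p\rho(g-1)}{1-\rho}+O(p\kappa^2)\le1+pR^2+O(p\kappa^2).\tag{B10}
$$

If instead $w'=\pm w$, then $J'=J$, and (B8) gives

$$
\rho\psi_++\psi_-\le1+2p.\tag{B11}
$$

**The second moment.** Fix $\lambda<\lambda'<2$ and put $m_+=\lambda'N/\log_2N$. Let $\mathcal E$ be the event that $B^{\mathsf T}\mathbf 1\ne2z$ and at most $m_+$ labels are positive. By (B8), $\mathbb P_1(\mathcal E)\to1$. The likelihood ratio of $\mathbb P_1$ to $\mathbb Q_1$ is

$$
\mathcal L=\mathbb E_w\Big[q^n\,\mathbb 1\{B^{\mathsf T}x=z\}\prod_\mu\Lambda_\mu(w)\Big].
$$

Expand $\mathcal L^2$ over pairs $w,w'$. Under $\mathbb Q_1$, both are compatible with probability $q^{-2n}$ if $w\ne w'$, and $q^{-n}$ if $w=w'$.

For $0<t\le1$ we have $\mathbb 1\{m\le m_+\}\le t^{m-m_+}$. The expectation over the examples, restricted to $\mathcal E$, is thus at most $t^{-m_+}(t\psi_++\psi_-)^M$. Choose $t=1/g$ in (B10) and $t=\rho$ in (B11). Since $Mp\le m_+$ and $Mp\kappa^2\to0$,

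$$
\mathbb E_{\mathbb Q_1}[\mathcal L^2\mathbb 1_{\mathcal E}]\le2^{1-N}q^n\rho^{-m_+}e^{2m_+}+(1+o(1))\,\mathbb E\big[g^{m_+}e^{m_+R^2};\,|R|<1\big],
$$

where $R$ is the overlap of two independent uniform binary vectors.

The first term equals $2^{(\lambda'/2-1+o(1))N}$ and vanishes. In the second, choose $\eta>0$ with $H(\eta/2)<1-\lambda'/2$. Because $g\le\sqrt N$, the range $|R|>1-\eta$ contributes at most

$$
2^{(\lambda'/2+H(\eta/2)-1+o(1))N}\to0.
$$

On the remaining range $g\le e^{CR^2}$. The subgaussian bound $\mathbb Ee^{tNR^2/2}\le(1-t)^{-1/2}$, with $t=O(m_+/N)=o(1)$, shows that this range contributes at most $1+o(1)$.

Thus $\mathcal L\mathbb 1_{\mathcal E}$ has mean tending to 1 and second moment at most $1+o(1)$ under $\mathbb Q_1$. It converges to 1 in $L^2$, so the TV distance between $\mathbb P_1$ and $\mathbb Q_1$ vanishes. We conclude that $\mathbb P\simeq\mathbb P_1\simeq\mathbb Q_1\simeq\mathbb Q$. ∎
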